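# Deconvolution in noise with an unknown rough weight: exact recovery and minimax risks

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G05, 62C20, 60G15.

*Key words and phrases.* deconvolution, minimax estimation, weighted noise, Cameron–Martin space, infill asymptotics.

**Abstract**

The right-hand side of a convolution equation is observed in the noise $\epsilon h\zeta$, where $\zeta$ is a stationary Gaussian process and $h\in L_2(\mathbb R)$ is a positive continuous weight. The Fourier transform of the kernel and the spectral density have power asymptotics, and the solution lies in an ellipsoid of infinitely differentiable functions. We ask what happens if $h$ is smoother than the paths of $\zeta$ but is not in its Cameron–Martin space. If $h$ belongs to that space on no interval, one realization determines the solution exactly, at any noise level and without knowledge of $h$. For non-quasianalytic ellipsoids and sufficiently smoothing kernels, the factor $\|h\|^2$ in the known minimax risk is replaced by the integral of $h^2$ over the set where $h$ is locally in the Cameron–Martin space.

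We also consider Ornstein–Uhlenbeck noise of fixed level, sampled with step $1/n$, and weights of exact Hölder order $\eta\in(1/2,1)$. Apart from an explicit logarithmic factor, the minimax risk has order $n^{-2(1-\eta)}$ if $h$ is known. It has order $n^{-2(1-\eta)/(2\eta+1)}$ if $h$ is unknown and $\eta\ge 1/\sqrt2$.

## 1 Introduction and main results

### 1.1 Introduction

Consider the equation

$$(a*x)(t)=\int a(t-u)x(u)\,du=f(t),\qquad t\in\mathbb R,$$

with a known kernel $a$. We wish to estimate $x$ from one realization of

$$y(t)=f(t)+\epsilon h(t)\zeta(t).\tag{1.1}$$

Here $\zeta$ is a centered stationary Gaussian process with spectral density $R$, and the weight $h\in L_2(\mathbb R)$ gives the noise a finite total power.

Ermakov studied this model for solutions of finite smoothness [5] and for infinitely differentiable solutions [6]. In Theorem 1 of [6] a spectral cutoff is asymptotically minimax, and the weight enters the risk only through $\|h\|$. The weight is described there as smoother than the realizations of $\zeta$. The formal condition (H2 in [6]) asks for more. If $R(\omega)\asymp|\omega|^{-\alpha}$, the realizations have smoothness $(\alpha-1)/2$, whereas H2 places $h$ in the Cameron–Martin space of $\zeta$, which has smoothness $\alpha/2$.

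Our question is whether the extra half of a derivative matters. The spectral cutoff suggests that it does not, since its risk has the same asymptotics throughout this gap. Nevertheless, we show that inside the gap the minimax risk can be zero for every $\epsilon$, even if $h$ is unknown. Since $h$ is smoother than $\zeta$, it can be read off from the local power of $y$ at high frequencies. After division by $h$ the noise is stationary and the signal is $f/h$. This signal has inherited the roughness of $h$, and for that reason it can be separated from the noise.

Each of these two steps rests on a classical fact: Baxter's theorem on quadratic variation [1], and the singularity of Gaussian shifts outside the Cameron–Martin space (see [9]). The second step is also the principle of lock-in amplification. When the signal lies in the Cameron–Martin space, dense sampling of one path does not give consistent estimation (see [8]).

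The closest recent results concern regression on a rough covariate. Bolin and Wallin [2] show that a slope is consistently estimated when the covariate is outside the Cameron–Martin space. Datta and Stein [4] show that a Gaussian covariate on the line may be up to half a derivative smoother than the error, and they use estimators based on local averaging and differencing. In those papers the covariate is observed, possibly with measurement error, and the parameter is finite-dimensional. Here the covariate $1/h$ is hidden in the noise, and we obtain minimax constants and rates for a function. Identification through heteroscedasticity is known in a different setting in econometrics [12].

We write $Z(\omega)=(\mathcal Fz)(\omega)=\int e^{2\pi i\omega t}z(t)\,dt$ and $\langle\omega\rangle=1+|\omega|$. The norm of $L_2(\mathbb R)$ is $\|\cdot\|$, and $W^s$ is the Sobolev space with norm $\|\langle\omega\rangle^sZ\|$. The operator $m(D)$ multiplies Fourier transforms by $m$, so that $f=A(D)x$. The letters $c,C$ denote positive constants. The kernel and the noise are subject to the following assumptions.

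**A.** The function $A$ is even, continuous and positive, and $A(\omega)\sim c_A|\omega|^{-\gamma}$ as $\omega\to\infty$, where $\gamma\ge0$.

**R.** The function $R$ is even, continuous and positive, and $R(\omega)\sim c_R|\omega|^{-\alpha}$ as $\omega\to\infty$, where $\alpha>1$.

The inequality $\alpha>1$ says that $\zeta$ has finite variance. Put

$$\nu=(\alpha-1)/2,\qquad s=\alpha/2.$$

The Cameron–Martin space of $\zeta$ is $W^s$, with the equivalent norm $\|z\|_R=\|R^{-1/2}Z\|$.

### 1.2 Main Results. Continuous observation

Let $\mathcal X$ be the Hilbert space of real functions with norm $\|x\|_{\mathcal X}=\|BX\|$. The solution belongs to the unit ball $Q$ of $\mathcal X$.

**B.** The function $B$ is even, continuous and positive, and $\ln B(\omega)\sim c_B|\omega|^\beta$ as $\omega\to\infty$, where $\beta>0$.

The minimax risk for a known weight is

$$\rho_\epsilon(h)=\inf_{\hat x}\sup_{x\in Q}E\|\hat x-x\|^2 .$$

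Our assumption on the weight says only that it is smoother than the realizations of $\zeta$.

**H.** The function $h$ is continuous and positive, and $h\in W^\nu$.

Let $U_h$ be the open set of points near which $h$ coincides with a function from $W^s$. Its complement $S_h$ is called the singular set of $h$. Under the assumptions of [6] the singular set is empty.

**Theorem 1.** *Assume* A, R, B. *There is an estimator $x^\circ$, depending on neither $h$ nor $\epsilon$, such that $x^\circ=x$ almost surely for every $\epsilon>0$, every $x\in Q$, and every weight satisfying* H *and one of the following conditions.*

(a) *$S_h=\mathbb R$.*

(b) *$\beta\ge1$, and there is a bounded open interval $I$ such that $P/h\notin W^s_{\rm loc}(I)$ for every polynomial $P\ne0$.*

*Condition* (b) *holds whenever $\beta\ge1$ and $S_h$ has a finite limit point.*

To describe the risk for other weights, define

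$$\omega_\epsilon=\left(\frac{|\ln\epsilon|}{c_B}\right)^{1/\beta},\qquad \Psi_\epsilon=\epsilon^2\int_{-\omega_\epsilon}^{\omega_\epsilon}A^{-2}(\omega)R(\omega)\,d\omega .$$

If $\gamma>\nu$, then $\Psi_\epsilon\sim c_Rc_A^{-2}(\gamma-\nu)^{-1}\epsilon^2\omega_\epsilon^{2\gamma-2\nu}$ as $\epsilon\to0$. The risk found in [6] is $\|h\|^2\Psi_\epsilon(1+o(1))$.

**Theorem 2.** *Assume* A, R, B, H *and $\gamma>\nu$.*

(i) *For every $\delta>0$ there are estimators $\hat x_\epsilon$, not depending on $h$, such that*

$$\limsup_{\epsilon\to0}\ \Psi_\epsilon^{-1}\sup_{x\in Q}E\|\hat x_\epsilon-x\|^2\le\int_{U_h}h^2(t)\,dt+\delta\|h\|^2 .$$

(ii) *If $\beta<1$, then*

$$\rho_\epsilon(h)=\left(\int_{U_h}h^2(t)\,dt+o(1)\right)\Psi_\epsilon,\qquad\epsilon\to0 .\tag{1.2}$$

(iii) *Let $\beta\ge1$. Suppose that outside a compact set $1/h$ is infinitely differentiable, and that it and each of its derivatives grow at most polynomially. Then either* (b) *holds and $\rho_\epsilon(h)=0$ for all $\epsilon$, or $\rho_\epsilon(h)\sim\|h\|^2\Psi_\epsilon$.*

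**Remark 1.** The proof of (i) shows that the plain cutoff at $(1+\delta)\omega_\epsilon$ has risk $(1+\delta)^{2\gamma-2\nu}\|h\|^2\Psi_\epsilon(1+o(1))$ under H alone. It gains nothing from the singular set.

**Example 1.** Let $\nu<\eta\le s$, let $\psi\ge0$ be smooth and bounded together with each of its derivatives, and put

$$h(t)=e^{-t^2}\Big(1+c\,\psi(t)\sum_{j\ge0}2^{-j\eta}\cos(2\pi2^jt)\Big)$$

with small $c$. Then H holds and $S_h=\operatorname{supp}\psi$. For $\psi\equiv1$ the solution is recovered exactly. In general, (1.2) removes from the risk all the noise power located on $\operatorname{supp}\psi$, however small $c$ is.

**Example 2.** For analytic solutions one singular point can suffice. Let $\alpha=2$, $\beta\ge1$ and

$$h(t)=\frac{2+z(t)}{1+t^2},\qquad z(t)=e^{-1/t^2}\sin\big(e^{3/(2t^2)}\big).$$

The function $z$ is Hölder of order $5/8$, so H holds, and $S_h=\{0\}$. For every $k$ the function $t^kz'(t)$ fails to be square integrable near zero. Hence (b) holds.

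### 1.3 Main Results. Discrete observation

Theorem 1 uses arbitrarily high frequencies. We now find how much of the effect survives sampling. Let $\epsilon=1$, and let $\zeta$ be the Ornstein–Uhlenbeck process, $E\zeta(t)\zeta(0)=e^{-|t|}$. Then $\nu=1/2$ and $s=1$. The observations are

$$y_i=y(i/n),\qquad i\in\mathbb Z .$$

Fix a known positive function $w\in L_2(\mathbb R)$ such that $\ln w$ is Lipschitz and $1/w$ grows at most polynomially. Fix also $\eta\in(1/2,1)$ and $M>1$. Let $\Lambda$ be the set of weights such that

$$M^{-1}\le h/w\le M,\qquad M^{-1}|I|^\eta\le\operatorname{osc}_I(h/w)\le M|I|^\eta$$

for all intervals $I$ of length $|I|\le1$. Here $\operatorname{osc}_I$ is the supremum over $I$ minus the infimum. All these weights satisfy H and (a). Define

$$r_n(h)=\inf_{\hat x}\sup_{x\in Q}E\|\hat x-x\|^2,\qquad r_n(\Lambda)=\inf_{\hat x}\sup_{h\in\Lambda}\sup_{x\in Q}E\|\hat x-x\|^2,$$

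and

$$\kappa=\frac{2-2\eta}{2\eta+1},\qquad \kappa_-=\min\{\kappa,(2-2\eta)(2\eta-1)\},\qquad\kappa_+=\max\{\kappa,3-4\eta\}.$$

**Theorem 3.** *In this setting assume* A, B *and $M\ge M_0(\eta)$, where $M_0(\eta)$ is a sufficiently large constant. Then, as $n\to\infty$,*

$$r_n(h)\asymp n^{-2(1-\eta)}(\ln n)^{(2\gamma+1)/\beta}\tag{1.3}$$

*uniformly in $h\in\Lambda$, and*

$$c\,n^{-\kappa_+}(\ln n)^{(2\gamma+1)/\beta}\le r_n(\Lambda)\le C\,n^{-\kappa_-}(\ln n)^{(2\gamma+1)/\beta}.\tag{1.4}$$

*If $1/\sqrt2\le\eta<1$, then $\kappa_-=\kappa_+=\kappa$, and therefore*

$$r_n(\Lambda)\asymp n^{-\frac{2(1-\eta)}{2\eta+1}}(\ln n)^{(2\gamma+1)/\beta}.\tag{1.5}$$

Since $0<\kappa_-\le\kappa_+<2-2\eta$, two conclusions hold for every $\eta\in(1/2,1)$. The risk decreases polynomially although the noise level is fixed. Ignorance of $h$, which costs nothing in Theorem 1, now costs a power of $n$. We have not determined the exact exponent of $r_n(\Lambda)$ for $1/2<\eta<1/\sqrt2$.

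**Remark 2.** Details of $h$ at frequency $N$ carry information of order $N^{2-2\eta}$ about $f$. A known weight can be used up to $N=n$. An unknown one can be estimated only up to $N=n^{1/(2\eta+1)}$, the resolution that also governs inference for rough volatility [3]. Our estimator compares increments of $y$ with increments of its estimated volatility, as estimators of the leverage effect do [13].

**Remark 3.** The proof also covers the Sobolev ellipsoids $B(\omega)=\langle\omega\rangle^b$ with $b>0$ and $b+\gamma\ge2$. For $\eta\ge1/\sqrt2$ take $\Omega=c\,n^{\kappa/(2b+2\gamma+1)}$ in Sections 2.3 and 2.5. This gives $r_n(\Lambda)\asymp n^{-2b\kappa/(2b+2\gamma+1)}$.

## 2 Proofs of Theorems

We use the standard properties of $W^s$ for $s>1/2$. It is continuously embedded in the bounded continuous functions, multiplication is continuous in it, and it is closed under composition with smooth functions vanishing at zero. In particular, if $k\in W^s$ and $k(t)\ne0$, then $1/k$ coincides near $t$ with a function from $W^s$.

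The spectral representation of $\zeta$ gives, for a bounded even real function $m$,

$$E\|m(D)(h\zeta)-h\,m(D)\zeta\|^2=\int|H(u)|^2G_m(u)\,du,\tag{2.1}$$

where

$$G_m(u)=\int|m(u+v)-m(v)|^2R(v)\,dv .$$

### 2.1 Proof of Theorem 1

**Lemma 1.** *There is a statistic, depending on neither $h$ nor $\epsilon$, which equals the function $\epsilon h$ almost surely whenever* H *holds and $x\in Q$.*

*Proof.* Take a smooth even function $q\ne0$ supported in $1\le|\omega|\le2$, and put $q_j(\omega)=2^{j\nu}q(2^{-j}\omega)$ for $j\ge1$.

If $|u|\le2^{j-1}$, only $|v|\asymp2^j$ contributes to $G_{q_j}(u)$, and hence $G_{q_j}(u)\le C4^{-j}u^2$. For all other $u$ we have $G_{q_j}(u)\le C2^{2j\nu}$, because $R$ is integrable. Thus

$$\sum_jG_{q_j}(u)\le C\langle u\rangle^{2\nu}.$$

Put $\zeta_j=q_j(D)\zeta$. By (2.1) and H, the sum $\sum_jE\|q_j(D)(h\zeta)-h\zeta_j\|^2$ is finite. Also $\|q_j(D)f\|\to0$. Therefore $\|q_j(D)y-\epsilon h\zeta_j\|\to0$ almost surely.

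The covariance function $r_j$ of $\zeta_j$ satisfies

$$r_j(0)\to c_q=c_R\int q^2(v)|v|^{-\alpha}dv,\qquad\|r_j\|^2=\int q_j^4R^2\le C2^{-j}.$$

For a bounded interval $I$, the variance of $\int_Ih^2\zeta_j^2$ is at most $2|I|\,\|r_j\|^2\sup_Ih^4$. These variances are summable. Hence, almost surely,

$$\int_I(q_j(D)y)^2\,dt\to c_q\int_I(\epsilon h)^2dt$$

for all $I$ with rational endpoints. These limits determine the positive continuous function $\epsilon h$ measurably. ∎

Put $\mathcal N_h=\{x\in\mathcal X:(a*x)/h\in W^s\}$.

**Lemma 2.** *There is an estimator $\hat L(y)$, jointly measurable in $L\in\mathcal X^*$ and $y$ and depending on neither $h$ nor $\epsilon$, with the following property. If* H *holds and $L$ vanishes on $\mathcal N_h$, then $\hat L=L(x)$ almost surely for each $x\in Q$.*

*Proof.* By Lemma 1 we may use $\epsilon h$ in the construction. Enumerate a countable $\mathbb Q$-linear space $\Phi\subset C_c^\infty(\mathbb R)$ to which no nonzero continuous function is orthogonal. For $\phi\in\Phi$ define $T_\phi\in\mathcal X^*$ by

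$$T_\phi(x)=\int\phi\,\frac{a*x}{\epsilon h}\,dt .$$

The closure of $\{(\phi,T_\phi):\phi\in\Phi\}$ in $W^{-s}\times\mathcal X^*$ is a linear subspace. We claim that it contains $(0,L)$. Otherwise the Hahn–Banach theorem gives $k\in W^s$ and $x_0\in\mathcal X$ with $L(x_0)\ne0$ and $\int\phi k+T_\phi(x_0)=0$ for all $\phi\in\Phi$. Then $(a*x_0)/h=-\epsilon k$, so $x_0\in\mathcal N_h$. This is a contradiction.

Let $\phi_j$ be the first element of $\Phi$ with $\|\phi\|_{W^{-s}}+\|T_\phi-L\|<2^{-j}$. This choice is measurable in $(\epsilon h,L)$. We have

$$\int\phi_j\,\frac{y}{\epsilon h}\,dt=T_{\phi_j}(x)+\int\phi_j\zeta\,dt .$$

The last term is centered and has variance at most $C4^{-j}$. So the left side tends to $L(x)$ almost surely. We define $\hat L$ as this limit, and as zero if the construction fails. ∎

Let $x\in\mathcal N_h$, $f=a*x$ and $k=f/h$. If $f(t)\ne0$, then $h=f/k$ near $t$, and so $t\in U_h$. Thus

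$$a*x=0\ \text{ on }S_h\qquad\text{for all }x\in\mathcal N_h.\tag{2.2}$$

Under (a) this gives $\mathcal N_h=\{0\}$.

Under (b) the function $f$ is real analytic. If $f\ne0$, write $f=Pf_1$, where $P$ is a polynomial and $f_1$ is analytic without zeros on $I$. Then $P/h=k/f_1\in W^s_{\rm loc}(I)$, contrary to (b). So again $\mathcal N_h=\{0\}$.

In both cases Lemma 2 recovers every coordinate of $x$ in a fixed orthonormal basis of $\mathcal X$. This defines $x^\circ$.

Finally, if $P/h\in W^s_{\rm loc}(I)$, the argument for (2.2) shows that $P$ vanishes on $S_h\cap I$. This proves the last assertion of the theorem. ∎

### 2.2 Proof of Theorem 2. Lower bound

We use a Gaussian prior concentrated on $Q$, as in Pinsker [11].

**Lemma 3.** *Let $\chi$ be a real function such that $b=\chi/h\in W^s$, $|b|\le1$, and $|\mathcal F\chi(u)|\le C\exp(-c|u|^{\beta'})$ for some $\beta'>\beta$. Then $\liminf_{\epsilon\to0}\rho_\epsilon(h)/\Psi_\epsilon\ge\|\chi\|^2$.*

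*Proof.* Fix $\delta\in(0,1/2)$ and put $\Gamma=\{\delta\omega_\epsilon\le|\omega|\le(1-\delta)\omega_\epsilon\}$. Let $\mathcal K$ be the space of real functions with spectrum in $\Gamma$, with the norm $\|\cdot\|_R$. We first show that

$$\|bk\|_R\le(1+o(1))\|k\|_R\qquad\text{uniformly in }k\in\mathcal K.\tag{2.3}$$

Write $b=b_1+b_2$, where $b_1$ has bounded spectrum and $\|b_2\|_R\le\delta_1$. Then $\|b_2k\|_R\le C\delta_1\|k\|_R$ and $|b_1|\le1+C\delta_1$. The ratio $R(v)/R(u+v)$ tends to one uniformly for $v\in\Gamma$ and bounded $u$. Young's inequality therefore gives

$$\|R^{-1/2}(D)(b_1k)-b_1R^{-1/2}(D)k\|\le o(1)\,\|\mathcal Fb_1\|_{L_1}\|k\|_R .$$

Since $\delta_1$ is arbitrary, (2.3) follows.

Take an orthonormal basis $(e_l)$ of $\mathcal K$ and put $x_l=A^{-1}(D)(\chi e_l)$. Computing a Hilbert–Schmidt norm, we have

$$\sum_l\|m(D)(\chi e_l)\|^2=\int|\mathcal F\chi(u)|^2\int_\Gamma m^2(u+v)R(v)\,dv\,du .$$

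For $m=1/A$, Fatou's lemma yields

$$\liminf_{\epsilon\to0}\ \Psi_\epsilon^{-1}\epsilon^2\sum_l\|x_l\|^2\ge\big((1-\delta)^{2\gamma-2\nu}-\delta^{2\gamma-2\nu}\big)\|\chi\|^2.\tag{2.4}$$

For $m=B/A$ choose $\delta'>0$ with $(1+\delta')(1-\delta)^\beta<1$. The inequality $\ln m(u+v)\le(1+\delta')c_B|v|^\beta+C\langle u\rangle^\beta$ then gives

$$\epsilon^2\sum_l\|x_l\|_{\mathcal X}^2=O(\epsilon^{c}).\tag{2.5}$$

For each $\epsilon$ we keep finitely many indices $l$, in such a way that (2.4) remains true.

Fix $T>0$, and let $x=\epsilon T\sum_l\theta_lx_l$ with independent standard normal $\theta_l$. Then

$$y/(\epsilon h)=T\sum_l\theta_l\,be_l+\zeta .$$

The posterior covariance of $\theta$ is $(\mathrm{Id}+T^2J)^{-1}$, where $J$ is the Gram matrix of the $be_l$ for the norm $\|\cdot\|_R$. By (2.3), $J\le(1+o(1))\mathrm{Id}$. The Bayes risk is therefore at least

$$\frac{T^2}{1+T^2+o(1)}\ \epsilon^2\sum_l\|x_l\|^2 .$$

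The set $Q$ is closed and convex in $L_2$, so it suffices to consider estimators with values in $Q$. For these, $\|\hat x-x\|\le C\|x\|_{\mathcal X}$ on the event $x\notin Q$. By (2.5) and the equivalence of Gaussian moments, this event contributes to the Bayes risk at most

$$CE\|x\|_{\mathcal X}^{2p}=O(\epsilon^{cp})=o(\Psi_\epsilon)$$

if $p$ is large. It remains to let $T\to\infty$ and $\delta\to0$. ∎

Let $\beta<1$ and choose $\beta'\in(\beta,1)$. There are compactly supported smooth probability densities with Fourier transform $O(\exp(-c|u|^{\beta'}))$. Take $\psi\in C_c(U_h)$ with $0\le\psi\le1$, and let $\chi$ be the convolution of $(1-\delta)\psi h$ with a sufficiently narrow density of this kind. Since $1/h\in W^s_{\rm loc}(U_h)$, Lemma 3 applies. The number $\|\chi\|^2$ can be made arbitrarily close to $\int_{U_h}h^2$. This proves the lower bound in (ii).

In case (iii) suppose that (b) fails, and choose $I$ containing the exceptional compact set. We obtain a polynomial $P\ne0$ such that multiplication by $P/h$ is continuous from the Schwartz space to $W^s$. Take $\chi_0\in C_c^\infty$ which vanishes near the zeros of $P$ and satisfies $0\le\chi_0\le(1-\delta)h$. Approximate $\chi_0/P$ in the Schwartz space by real functions $\chi_1$ with bounded spectrum, and put $\chi=P\chi_1$.

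Then $\chi$ has bounded spectrum, and $\chi/h$ approaches $\chi_0/h$ in $W^s$, hence uniformly. So Lemma 3 applies. Since $\|\chi_0\|$ can be arbitrarily close to $\|h\|$, the lower bound in (iii) follows. ∎

### 2.3 Proof of Theorem 3. Lower bound

We write $z_i=z(i/n)$ for any function $z$. Put $\varrho=e^{-1/n}$ and $\tau=(1-\varrho^2)^{1/2}\asymp n^{-1/2}$. Then

$$\zeta_i=\varrho\zeta_{i-1}+\tau\xi_i,\tag{2.6}$$

where each $\xi_i$ is standard normal and independent of the past.

**A random weight.** Let $\lambda_1,\lambda_2$ be the tent functions of height one with bases $[0,1/2]$ and $[1/2,1]$. The levels $K$ run over the numbers $n2^j\ge1$, $j\in\mathbb Z$. Put

$$g=1+\sum_K\sum_{k\in\mathbb Z}u_{Kk},$$

$$u_{Kk}(t)=c_1K^{-\eta}\big(\cos\vartheta_{Kk}\,\lambda_1(Kt-k)+\sin\vartheta_{Kk}\,\lambda_2(Kt-k)\big).$$

The phases $\vartheta_{Kk}$ are independent and uniform on the circle, and $c_1=(1-2^{-\eta})/2$.

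Level $K$ is bounded by $c_1K^{-\eta}$ and has Lipschitz constant at most $4c_1K^{1-\eta}$. Hence $1/2\le g\le3/2$ and $\operatorname{osc}_Ig\le C|I|^\eta$.

For the reverse bound, note that an interval $I$ with $|I|\le1$ contains some $[k/K,(k+1)/K]$ with $K<4/|I|$. Consider the base of either tent of $u_{Kk}$. The coarser levels are linear on this base, and the finer ones vanish at its ends and midpoint. So the value of $g$ at the midpoint, minus the mean of its values at the ends, equals the coefficient of the tent. This gives $\operatorname{osc}_Ig\ge c_1K^{-\eta}/\sqrt2$.

Consequently $h=w/g\in\Lambda$ for all values of the phases, if $M\ge M_0(\eta)$.

**Lemma 4.** *Let $\|\varphi\|\le1$ and $\|\varphi'\|\le n^{\kappa/2}$. Consider the signals $f+\theta w\varphi$ and any finite set of consecutive observations.*

*For a fixed $h\in\Lambda$ the Fisher information for $\theta$ is at most $Cn^{2-2\eta}$. For the mixture over the random weight it is at most $Cn^{\kappa_+}$. The constant does not depend on $f$, $\theta$ or the set of observations.*

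*Proof.* On vectors indexed by $i_0\le i\le i_1$ define a Euclidean norm by

$$|z|_n^2=z_{i_0}^2+\tau^{-2}\sum_{i_0<i\le i_1}(z_i-\varrho z_{i-1})^2,$$

and denote the inner product by $(\cdot,\cdot)$. By (2.6), $\zeta$ is a standard Gaussian vector in this space. The identity

$$z_i-\varrho z_{i-1}=\int_{(i-1)/n}^{i/n}e^{t-i/n}(z+z')\,dt$$

gives $|z|_n\le C(\|z\|+\|z'\|)$. In particular, if $|z|\le z_*$ and $z$ has Lipschitz constant $z^*$, then

$$|z\varphi|_n\le C(z^*+z_*n^{\kappa/2}).\tag{2.7}$$

Given $g=w/h$, the density of the observations is

$$p=\mathrm{const}\cdot\prod_ig_i\cdot\exp(-|\zeta|_n^2/2),\qquad\zeta=g\,(y-f-\theta w\varphi)/w .$$

The score is $(g\varphi,\zeta)$, and the information is $|g\varphi|_n^2$. The piecewise linear interpolant of $g$ on the grid has Lipschitz constant at most $Cn^{1-\eta}$. Thus (2.7) proves the first assertion.

In the mixture the score is $E[(g\varphi,\zeta)\mid y]$. We bound its $L_2$ norm level by level. The levels $K\ge n$ vanish on the grid, so only finitely many phases are involved. Put $N=n^{1/(2\eta+1)}$, so that $N^{1-\eta}=n^{\kappa/2}$. By (2.7), the constant term and the levels $K\le N$ together contribute at most $Cn^{\kappa/2}$.

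Fix $N<K<n$ and omit the index $K$. Put $\partial_k=\partial/\partial\vartheta_k$, $v_k=\partial_ku_k$ and $b_k=v_k\varphi$. Let $m_k$ denote the function $v_k/g$ and also the operator of multiplication by it. For fixed $y$,

$$\partial_kb_k=-u_k\varphi,\qquad\partial_k\zeta=m_k\zeta,\qquad\partial_k\ln p=\operatorname{Sp}m_k-(m_k\zeta,\zeta),$$

where $\operatorname{Sp}$ is the trace. The integral of $\partial_k[(b_k,\zeta)p]$ over the circle is zero. Therefore

$$E[(u_k\varphi,\zeta)\mid y]=E[Y_k\mid y],$$

where

$$Y_k=(b_k,m_k\zeta)-(b_k,\zeta)\big((m_k\zeta,\zeta)-\operatorname{Sp}m_k\big).$$

Now condition on the phases. In orthonormal coordinates, Wick's formula reads

$$\zeta^a\zeta^b\zeta^c={:}\zeta^a\zeta^b\zeta^c{:}+\delta_{ab}\zeta^c+\delta_{ac}\zeta^b+\delta_{bc}\zeta^a .$$

It shows that

$$Y_k=-I_3(b_k\otimes m_k)-(m_kb_k,\zeta).$$

Here $I_3(T)=\sum T_{abc}\,{:}\zeta^a\zeta^b\zeta^c{:}$ is orthogonal to the linear functions of $\zeta$, and $EI_3(T)^2\le6\sum T_{abc}^2$ (see [10]).

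The points $k/K$ lie on the grid, and $b_k$ vanishes outside $(k/K,(k+1)/K)$. The inner product couples only neighboring grid points. Hence the $b_k$ are mutually orthogonal, and so are the $m_kb_k$. It follows that

$$E\Big[\Big(\sum_kY_k\Big)^2\,\Big|\,\vartheta\Big]\le7\sum_k|b_k|_n^2\,\|m_k\|_{HS}^2,\tag{2.8}$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

By orthogonality and (2.7),

$$\sum_k|b_k|_n^2=\Big|\varphi\sum_kv_k\Big|_n^2\le CK^{2-2\eta}.$$

Further, $|m_{k,i}|\le CK^{-\eta}$ and $|m_{k,i}-m_{k,i-1}|\le CK^{-\eta}(K/n+n^{-\eta})$. At most $n/K$ of the values, and of the differences, are nonzero. So, by (2.6),

$$\|m_k\|_{HS}^2=E\big[|m_k\zeta|_n^2\mid\vartheta\big]=\sum_im_{k,i}^2+\frac{\varrho^2}{\tau^2}\sum_i(m_{k,i}-m_{k,i-1})^2\le C(nK^{-1-2\eta}+K^{1-2\eta}).$$

By (2.8), level $K$ contributes to the norm of the score at most

$$C\big(n^{1/2}K^{1/2-2\eta}+K^{3/2-2\eta}\big).$$

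Summed over the levels $N<K<n$, the first terms give at most $Cn^{1/2}N^{1/2-2\eta}=Cn^{\kappa/2}$. The second terms give $O(n^{3/2-2\eta})$ if $\eta<3/4$, and $O(\ln n)$ otherwise. This proves the second assertion. ∎

Put $\sigma^2=n^{2\eta-2}$ for a known weight and $\sigma^2=n^{-\kappa_+}$ for the mixture. Take a real Schwartz function $\chi\ne0$ with spectrum in $(-1/2,1/2)$, and let $\Omega=c(\ln n)^{1/\beta}$. For integers $l\in[\Omega/2,\Omega]$ define

$$\phi_l(t)=\chi(t)\cos2\pi lt,\qquad x_l=A^{-1}(D)\phi_l .$$

The $x_l$ have disjoint spectra, and $\|x_l\|^2\asymp\Omega^{2\gamma}$. If $c$ is small and $n$ is large, then $\sum_l\theta_lx_l\in Q$ whenever all $|\theta_l|\le\sigma$. After multiplying $\chi$ by a constant, Lemma 4 applies to each $\varphi=\phi_l/w$.

Let the $\theta_l$ be independent with density $\sigma^{-1}\cos^2(\pi\theta/2\sigma)$ on $[-\sigma,\sigma]$. For this prior, the van Trees inequality [7] bounds the quadratic Bayes risk below by $(\mathcal I+\pi^2\sigma^{-2})^{-1}$, where $\mathcal I$ is an upper bound for the Fisher information. Applying it to each coordinate with the others fixed, we get $E(\hat\theta_l-\theta_l)^2\ge c\sigma^2$.

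This bound is uniform over finite sets of observations. By martingale convergence of the posterior means, it holds for the whole sequence. The Bayes risk for $x$ is thus at least $c\sigma^2\Omega^{2\gamma+1}$, which gives the lower bounds in (1.3) and (1.4). ∎

### 2.4 Proof of Theorem 2. Upper bound

Fix $\delta>0$, put $\Omega=(1+\delta)\omega_\epsilon$, and let $\Pi$ be the projection onto the frequencies $[-\Omega,\Omega]$. Choose an integer $j\ge\gamma/2$. Polynomials are dense in $L_2([-1,1],|v|^{4j-\alpha}dv)$. Hence there is an even polynomial $p$, divisible by $v^{2j}$, with

$$\int_{-1}^1(|v|^\gamma-p(v))^2|v|^{-\alpha}dv\le\delta\int_{-1}^1|v|^{2\gamma-\alpha}dv .$$

Put $p_\Omega(\omega)=c_A^{-1}\Omega^\gamma p(\omega/\Omega)$. Then $p_\Omega(D)$ is a differential operator.

If $x\in\mathcal N_h$, then by (2.2) all derivatives of $a*x$ vanish at every non-isolated point $t$ of $S_h$. So Lemma 2 applies to the functional $x\mapsto(p_\Omega(D)(a*x))(t)$ for all but countably many $t\in S_h$.

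The set $S_h$ is determined measurably by $\epsilon h$: one checks whether $\|\psi\epsilon h\|_{W^s}$ is finite for countably many cutoff functions $\psi$. By Lemmas 1 and 2 and Fubini's theorem, the function $1_{S_h}p_\Omega(D)f\in L_2$ is almost surely equal to a statistic that does not depend on $h$. We may therefore define

$$\hat x_\epsilon=A^{-1}(D)\Pi y-1_{S_h}\,p_\Omega(D)(\Pi y-f).$$

Its bias is $-(x-\Pi x)+1_{S_h}p_\Omega(D)(f-\Pi f)$. Uniformly on $Q$, the norm of the bias is at most

$$C\sup_{|\omega|>\Omega}|\omega|^C/B(\omega)=o(\epsilon).$$

Its random part is

$$\epsilon1_{U_h}m_1(D)(h\zeta)+\epsilon1_{S_h}m_2(D)(h\zeta),$$

where $m_1=A^{-1}1_{[-\Omega,\Omega]}$ and $m_2=(A^{-1}-p_\Omega)1_{[-\Omega,\Omega]}$.

Both multipliers satisfy $|m(\omega)|\le C\min(\langle\omega\rangle,\Omega)^\gamma$. Since $\gamma>\nu>0$,

$$G_m(u)\le C\int\min(\langle v\rangle,\Omega)^{2\gamma}R(v)\,dv+C\min(|u|,\Omega)^{2\gamma}\le C\Omega^{2\gamma-2\nu}\langle u\rangle^{2\nu}.\tag{2.9}$$

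For fixed $u$,

$$\Omega^{2\nu-2\gamma}G_m(u)=\int\big|\Omega^{-\gamma}m(\Omega v+u)-\Omega^{-\gamma}m(\Omega v)\big|^2\,\Omega^\alpha R(\Omega v)\,dv\to0 .$$

Indeed, the integrand tends to zero for $|v|\ne0,1$. For large $\Omega$ it vanishes outside $[-2,2]$ and is bounded by the integrable function $C_u(1+|v|^{2\gamma-\alpha})$.

By (2.1), (2.9), H and dominated convergence, we may replace $m(D)(h\zeta)$ by $h\,m(D)\zeta$. The risk is therefore

$$\epsilon^2\int_{U_h}h^2\int m_1^2R+\epsilon^2\int_{S_h}h^2\int m_2^2R+o(\Psi_\epsilon).$$

By the choice of $p$, this is at most

$$(1+\delta)^{2\gamma-2\nu}\Big(\int_{U_h}h^2+\delta\|h\|^2+o(1)\Big)\Psi_\epsilon .$$

As $\delta$ is arbitrary, (i) follows. Together with Section 2.2 and Theorem 1, it gives (ii) and (iii). ∎

### 2.5 Proof of Theorem 3. Upper bound

Put $N=n$ if $h$ is known, and $N=\min\{n^{1/(2\eta+1)},n^{2\eta-1}\}$ if it is not. Let

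$$\sigma=N^{\eta-1},\qquad T=N^{\eta-1/2},\qquad m=\lceil n/N\rceil,\qquad L=\lceil N^\eta\rceil .$$

Note that $N^{-\eta}\le N^{-1/2}\le\sigma=TN^{-1/2}$.

**Lemma 5.** *There is an estimator $\hat f$ such that, for large $n$ and every $K\in L_2\cap L_\infty$,*

$$E\|K(D)(\hat f-f)\|^2\le C\sigma^2\Big(\|K\|^2+\big(1+\|f'\|^2+\|f''\|^2\big)\sup|K|^2\Big),$$

*uniformly in $h\in\Lambda$.*

*Proof.* **Construction.** Divide the line into *blocks* $(2mj/n,\,2m(j+1)/n]$. Unite $J$ consecutive blocks into a *cell*, and $L$ consecutive cells into a *group*. The constant $J$ is chosen below. A cell has length of order $1/N$, and a group has length $\ell\asymp\sigma$.

Fix a group $G$, and let $t_1,\dots,t_L$ be the left endpoints of its cells. Until the last step of the proof, divide $y$, $f$ and $h$ by $w_G=w(t_1)$. Then $h\asymp1$ on $G$. For large $n$, its oscillation on each subinterval $I$ is of order $|I|^\eta$, with constants independent of $J$.

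For a function $z$ on the grid define $[z]_k\in\mathbb R^J$ as follows. Take the averages of $z$ over the blocks of cell $k$, subtract their mean, and multiply by $N^\eta$. Put $d_k=[h]_k$. If $J$ is large, the oscillation of $h$ on a block is less than a quarter of its oscillation on the cell. Hence

$$2c_0\le|d_k|^2\le C$$

with a known constant $c_0>0$.

If $h$ is known, put $V_k=V_k'=d_k$ and $\hat h_k=h(t_k)$. Otherwise put

$$z_i=\sqrt{\pi/2}\ |y_i-y_{i-1}|/\tau,$$

and let $\hat h_k$ be the average of the $z_i$ over cell $k$. Define $V_k$ as $[z]_k$ computed from the even indices only, and $V'_k$ as $[z]_k$ computed from the odd indices only. The vector $V'_k$ serves as an instrumental variable. Set

$$\hat q=\frac1L\sum_kV_k'\cdot V_k,$$

$$\tilde f=y(t_1)+\frac{1}{L\max(\hat q,c_0)}\sum_kV_k'\cdot\Big(\big(y(t_k)-y(t_1)\big)V_k-\hat h_k[y]_k\Big).$$

On $G$ we let $\hat f$ be the point of $[y(t_1)-T,\,y(t_1)+T]$ nearest to $\tilde f$.

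In the rest of the proof, $O(u)$ denotes a random quantity whose $L_p$ norm is at most $C_pu$ for every $p<\infty$. By Burkholder's inequality, the average of $j$ martingale differences of order $O(u)$ is $O(uj^{-1/2})$.

Put $\lambda=\sup_G|f'|$ and $\mu=\sigma(1+\lambda)$. We shall prove that

$$\hat f(t)-f(t)=Z_G+O(\mu),\qquad t\in G.\tag{2.10}$$

Here $Z_G=O(\sigma^{1/2})$ is determined by the $\zeta_i$ up to the end of $G$, and it has zero conditional mean given the $\zeta_i$ up to $t_1$.

If $\lambda>N^{1/2}$, then $\mu\ge T\ge1$, and the truncation gives (2.10) with $Z_G=0$. From now on let $\lambda\le N^{1/2}$.

**The estimated weight.** We claim that

$$V_k=d_k+e_k+g_k+O(N^{-1/2}),\qquad\hat h_k=h(t_k)+O(N^{-\eta}).\tag{2.11}$$

Here $e_k=O(1)$ is a centered function of the $|\xi_i|$ with even $i$ in cell $k$, and $g_k=O(\sigma)$ is a function of $\zeta(t_k)$. The same expansion holds for $V_k'$, with $e_k'$, $g_k'$ and odd $i$. For a known weight this is true with $e_k=e_k'=g_k=g_k'=0$.

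For an unknown weight, (2.6) gives $(y_i-y_{i-1})/\tau=h_i\xi_i+b_i$, where

$$b_i=\tau^{-1}\big(f_i-f_{i-1}+(\varrho h_i-h_{i-1})\zeta_{i-1}\big)=O(\lambda n^{-1/2}+n^{1/2-\eta})=O(N^{-1/2}).$$

The last step uses $N^2\le n$ and $N\le n^{2\eta-1}$. Let $b_i^0$ be obtained from $b_i$ by replacing $\zeta_{i-1}$ with $\zeta(t_k)$. Then $b_i-b_i^0=O(N^{-1})$.

The variable $\Delta_i=|h_i\xi_i+b_i|-h_i|\xi_i|$ is bounded in modulus by $|b_i|$. Its conditional mean given the past is $\psi_i(b_i)$, where

$$\psi_i(b)=E|h_i\xi_i+b|-E|h_i\xi_i|,\qquad\psi_i(0)=0,\qquad|\psi_i'(b)|\le C|b| .$$

Hence $\psi_i(b_i^0)=O(N^{-1})$ and $\psi_i(b_i)-\psi_i(b_i^0)=O(N^{-3/2})$.

Since $m\ge N^{2\eta}$, the average of $\Delta_i-\psi_i(b_i)$ over the even, or the odd, indices of a block is $O(N^{-1/2-\eta})$. The corresponding average of $h_i(\sqrt{\pi/2}\,|\xi_i|-1)$ is $O(N^{-\eta})$. The even and odd averages of $h$ differ from its block average by $O(n^{-\eta})=O(N^{-1/2-\eta})$.

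These estimates prove (2.11). The term $e_k$ comes from the variables $h_i(\sqrt{\pi/2}\,|\xi_i|-1)$, and $g_k$ comes from the $\psi_i(b_i^0)$.

**The numerator.** On cell $k$ write

$$y=f+\zeta(t_k)h+h(t_k)\big(\zeta-\zeta(t_k)\big)+\big(h-h(t_k)\big)\big(\zeta-\zeta(t_k)\big).$$

At a grid point $t$ of the cell, $\zeta(t)-\zeta(t_k)=\tau\sum_{t_k<i/n\le t}\xi_i+O(1/N)$. It follows that

$$[y]_k=\zeta(t_k)d_k+h(t_k)\Xi_k+O(\mu),$$

where $\Xi_k=O(T)$ is a linear function of the $\xi_i$ in the cell. Also $y(t_k)-f(t_1)=h(t_k)\zeta(t_k)+O(\mu)$. In the following combination the terms with $d_k$ cancel, by (2.11):

$$\big(y(t_k)-f(t_1)\big)V_k-\hat h_k[y]_k=h(t_k)\zeta(t_k)e_k-h^2(t_k)\Xi_k+O(\mu).$$

Take the scalar product with $V_k'$ and use $TN^{-1/2}=\sigma$. The result is $Y_k+O(\mu)$, where

$$Y_k=(d_k+e_k'+g_k')\cdot\big(h(t_k)\zeta(t_k)e_k-h^2(t_k)\Xi_k\big)=O(T).$$

The $Y_k$ are martingale differences. Indeed, given the past up to $t_k$, the vector $e_k$ is centered and independent of $e_k'$. A change of sign of all the $\xi_i$ in the cell preserves $e_k'$ and reverses $\Xi_k$. Consequently

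$$\bar Y=\frac1L\sum_kY_k=O(TL^{-1/2})=O(\sigma^{1/2}).$$

**The denominator and the truncation.** Put $q=L^{-1}\sum_k|d_k|^2\ge2c_0$. The variables $(d_k+e_k')\cdot(d_k+e_k)$ are independent and have means $|d_k|^2$. So (2.11) gives

$$\hat q-q=O(L^{-1/2}+\sigma)=O(\sigma^{1/2}),\qquad(c_0-\hat q)_+\le(\hat q-q)^2/c_0=O(\sigma).$$

From the definition of $\tilde f$ we now obtain

$$\tilde f-f(t_1)=\frac{h(t_1)\zeta(t_1)(c_0-\hat q)_++\bar Y+O(\mu)}{\max(\hat q,c_0)}=Z_G+O(\mu),\qquad Z_G=\bar Y/q .$$

Let $Y=Z_G-h(t_1)\zeta(t_1)$, so that $Y=O(1)$. Since $T$ is a positive power of $N$, for a large fixed $p$ we have

$$|\hat f-\tilde f|\le(|Y|-T)_++O(\mu)\le T^{-p}|Y|^{p+1}+O(\mu)=O(\mu).$$

Finally, $|f(t)-f(t_1)|\le\lambda\ell\le C\mu$ on $G$. This proves (2.10).

**Summation over groups.** Return to the original scale. By (2.10),

$$\hat f-f=\sum_Gw_GZ_G1_G+\Delta,$$

where

$$E\|\Delta\|^2\le C\sigma^2\sum_G\ell\Big(w_G^2+\sup_G|f'|^2\Big)\le C\sigma^2\big(1+\|f'\|^2+\|f''\|^2\big).$$

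The variables $Z_G$ are orthogonal, $EZ_G^2\le C\sigma$, and $|\mathcal F1_G|\le\ell$. Hence

$$E\Big\|K(D)\sum_Gw_GZ_G1_G\Big\|^2\le C\sigma\ell^2\|K\|^2\sum_Gw_G^2\le C\sigma^2\|K\|^2 .$$

The lemma is proved. ∎

Take $K=A^{-1}1_{[-\Omega,\Omega]}$ and $\hat x=K(D)\hat f$. The norms $\|f'\|$ and $\|f''\|$ are bounded on $Q$. By Lemma 5,

$$E\|\hat x-x\|^2\le C\sigma^2\Omega^{2\gamma+1}+\sup_{|\omega|>\Omega}B^{-2}(\omega).$$

For $\Omega=C(\ln n)^{1/\beta}$ with large $C$, the second term is negligible. We have $\sigma^2=n^{-2(1-\eta)}$ for a known weight and $\sigma^2=n^{-\kappa_-}$ for an unknown one. This gives the upper bounds in (1.3) and (1.4).

It remains to compare the exponents. The equality $\kappa_-=\kappa$ is equivalent to $4\eta^2\ge2$. The equality $\kappa_+=\kappa$ is equivalent to $\eta\ge(1+\sqrt3)/4$. Both hold for $\eta\ge1/\sqrt2$, and (1.5) follows. ∎
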